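\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\diag}{diag}

\title{\bf Privacy Constrained Information Processing\\ by Separate Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the Gaussian privacy game of Akyol, Langbort and Ba\c{s}ar when the source $X$ and the private information $\theta$ are held by different transmitters. The transmitters share no key, and the receiver hears everything they say. Distortion and privacy are both measured by mean squared error, and block lengths and message sizes are unrestricted. A single transmitter would release $Y=X+A\theta$, and we ask when separate transmitters can approach its performance. Linear strategies never can. For two transmitters that speak simultaneously, we give a necessary and sufficient condition in every dimension. For scalars it reads $I(X;Y)+I(\theta;Y)\le I(X;\theta)$. Next, we give the exact condition for a scalar source and any number of holders of independent standard Gaussian secrets. Both converses hold for arbitrary codes and rest on Caffarelli's contraction theorem. Finally, we show that if the holder of $X$ may listen before it speaks, then separation costs nothing, for every nondegenerate covariance, privacy level and division of the secrets. At maximum privacy this remains true when $X$ is divided as well.
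\end{abstract}

\section{Introduction}
This paper considers privacy constrained communication in which the party that has the useful data does not have the secret. For example, a laboratory reports a measurement $X$ that is correlated with attributes $\theta$ known only to the individuals concerned. The receiver forms its best estimate of $X$ and files it where an inspector can read it. The best protection is to cancel part of $\theta$ from $X$, and this seems to need a trusted party who sees both. Can the cancellation be carried out in the open, with no such party and no key? Does it matter who speaks first?

Akyol, Langbort and Ba\c{s}ar \cite{alb} posed the problem with one transmitter as a Stackelberg variant of strategic information transmission \cite{cs}, that is, as a problem of Bayesian persuasion \cite{kg}. For Gaussian scalars they showed that the equilibrium is linear and that adding noise is strictly worse than cancelling. They left vector, network and decentralized settings open. The vector game with one transmitter is now understood, and its equilibrium is again linear \cite{tamura,farokhi,kgy}. The loss from dividing the state among several senders has been studied in one-shot persuasion models \cite{bic,jwx}. We show that with block coding this loss can vanish, and we determine when it does.

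Our codes are built from known parts. Applying one linear hash at several encoders is the idea of K\"orner and Marton \cite{km}, carried to Gaussian sources in \cite{kp}; see \cite{wagner} for outer bounds on the rates. Tyagi, Narayan and Gupta \cite{tng} use public messages that inform the terminals and are independent of a given function. Song, Cuff and Poor \cite{scp} observe that an advantage in side information can hold an eavesdropper at maximum distortion. Our listening protocol adapts these two ideas. Work on private function computation, such as \cite{tulai,yc}, constrains the mutual information between the data and the messages. Here only conditional means are constrained, and the messages may carry any amount of information. A converse must therefore produce an information inequality from mean squared errors alone, and this is the main technical step.

The contributions are as follows. All concern jointly Gaussian variables, mean squared privacy and the limit of long blocks.
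\begin{itemize}
\item We prove a necessary condition for any network of simultaneous transmitters to reproduce a linear release (Lemma \ref{budget}). When one transmitter holds $X$ and another holds $\theta$, it is also sufficient for the equilibrium, in every dimension (Theorem \ref{two}). Linear strategies always fall short there (Lemma \ref{linear}).
\item We prove that the condition is also exact for a scalar source and any number of independent standard Gaussian secrets, each with its own transmitter (Theorem \ref{many}).
\item We prove that one round of listening removes the condition altogether if one transmitter holds all of $X$. At maximum privacy it does so for every division of $X$ and $\theta$ (Theorem \ref{listen}).
\end{itemize}
For scalars, Corollary \ref{entropy} transfers the results to the entropy measure of \cite{alb}, provided that the inspector reads the receiver's estimate with finite precision.

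\section{Preliminaries}
\subsection{Notation}
The vector $S=(X,\theta)\in\mathbb R^p\times\mathbb R^q$ is zero-mean Gaussian with covariance $\Sigma\succ0$ and $\Sigma_{X\theta}\ne0$. The block $S^n$ consists of independent copies $S(1),\dots,S(n)$. Logarithms are natural, $H$ is discrete entropy and $h$ is differential entropy. We write $\lin U$ for the span of the coordinates of $U$, and $r(\cA)=\sum_{i\in\cA}r_i$. The letter $c$ denotes positive constants that depend on neither $n$ nor the code. Rounding is coordinatewise, $U\bmod\eps=U-\eps\lfloor U/\eps\rfloor$, and $\beta=\log(1/\eps)$.

We use two standard bounds. If $U\in\mathbb R^d$, $Q$ is an integer vector, $O$ is a random vector and $K$ is any matrix, then
\begin{align}
H(\lfloor U/\eps\rfloor\mid O)&\ge h(U|O)+d\beta,\label{e1}\\
H(Q|O)&\le\tfrac12\log\det\big(2\pi e\,(\Cov(Q-KO)+I/12)\big).\label{e2}
\end{align}
The first holds because a cell has volume $\eps^d$. The second follows by adding to $Q$ a vector uniform on the unit cube. By \eqref{e2}, the entropy of $d$ quantized Gaussian coordinates, given other quantized or unquantized ones, is at most the corresponding differential entropy plus $d\beta+o(1)$ as $\eps\to0$.

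\subsection{The Equilibrium with One Transmitter}
Let $\Pi$ be everything that the receiver observes. Its best response is $\hat X^n=\E[X^n|\Pi]$. As in Problem 2 of \cite{alb}, distortion and privacy are
\[
D_C=\tfrac1n\E|X^n-\E[X^n|\Pi]|^2,\qquad D_P=\tfrac1n\E|\theta^n-\E[\theta^n|\Pi]|^2 .
\]
For $0<\lambda<\infty$ the leader minimizes $D_C-\lambda D_P$. The value $\lambda=\infty$ stands for maximum privacy, where it minimizes $D_C$ subject to $D_P=\tr\Sigma_\theta$. A \emph{release} is a linear function $Y$ of $S$. We compare $\Pi$ with it through
\[
\delta=\tfrac1n\E\big|\E[S^n|\Pi]-\E[S^n|Y^n]\big|^2 .
\]
The diagonalization in the next lemma is from \cite{tamura,kgy}. We record the consequences that we need.

\begin{lemma}\label{central}
For each $\lambda\in(0,\infty]$, a release $Y=X+A\theta$ with $A\ne0$ is optimal among all observations of all block lengths. Along a sequence of observations, $(D_C,D_P)$ tends to the pair achieved by $Y$ if and only if $\delta\to0$. If $\lambda=\infty$, then $A=-\Sigma_{X\theta}\Sigma_\theta^{-1}$. If $\lambda<\infty$, then $A=-\lambda B^T$ for a matrix $B$ with $\lambda B^TB\prec I$, and
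\begin{equation}\label{structure}
\E[\theta|Y]=B(I-\lambda B^TB)^{-1}Y,\qquad \theta-BX=(I-\lambda BB^T)\tilde\theta ,
\end{equation}
where $\tilde\theta=\theta-\E[\theta|Y]$.
\end{lemma}
\begin{proof}
Let $\lambda<\infty$. The matrix $\Sigma^{1/2}\diag(I,-\lambda I)\Sigma^{1/2}$ has $p$ positive and $q$ negative eigenvalues $w_k$. Let $Z_k$ be the coordinates of $\Sigma^{-1/2}S$ in its eigenbasis, and let $\hat Z_k=\E[Z_k|\Pi]$. Averaging over the block,
\[
D_C-\lambda D_P=\sum_{w_k<0}w_k+\sum_{w_k>0}w_k\E(Z_k-\hat Z_k)^2+\sum_{w_k<0}|w_k|\,\E\hat Z_k^2 .
\]
So $Y=(Z_k)_{w_k>0}$ is optimal, and the excess cost lies between two positive multiples of $\delta$.

The vector $\E[S|Y]$ ranges over a $p$-dimensional subspace on which $|x|^2-\lambda|\theta|^2$ is positive definite. This subspace is a graph $\theta=Bx$ with $\lambda B^TB\prec I$. The error $S-\E[S|Y]$ is orthogonal to it for the same form, so $X-\E[X|Y]=\lambda B^T\tilde\theta$. Hence $X-\lambda B^T\theta=(I-\lambda B^TB)\E[X|Y]$. This vector is an invertible function of $Y$. We take it as $Y$, and \eqref{structure} follows. If $B=0$ then $\E[\theta|X]=0$, which we have excluded.

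For $\lambda=\infty$, $Y$ is independent of $\theta$ and $\E[X|Y]=Y$. The condition $D_P\to\tr\Sigma_\theta$ says that $\frac1n\E|\E[\theta^n|\Pi]|^2\to0$. Then $D_C=\tr\Sigma_X-\frac1n\E|\E[Y^n|\Pi]|^2+o(1)$. This tends to its least value exactly when the error in estimating $Y^n$ tends to zero.
\end{proof}

We call this $Y$ the \emph{equilibrium release}.

\subsection{Setting-1: Two Transmitters}
From now on the leader is a team. Each transmitter observes $n$ samples of some coordinates of $S$ and has its own independent randomness. The team commits to a public protocol. Messages are noiseless and of unrestricted size, and $\Pi$ is the list of all messages. A protocol is \emph{simultaneous} if every message depends only on its sender's samples and randomness. A class of protocols \emph{attains} a release if $\inf\delta=0$ over the class, all block lengths included. By Lemma \ref{central}, attaining the equilibrium release is the same as approaching the distortion and privacy of a single transmitter.

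\begin{problem}
One transmitter observes $X^n$ and another observes $\theta^n$. For which $\Sigma$ and $\lambda$ do simultaneous protocols attain the equilibrium release?
\end{problem}

The reduction to jointly Gaussian strategies, on which \cite{alb} rests, cannot reach this target. Call a protocol \emph{linear} if it has finitely many messages, each linear in its sender's samples, its sender's Gaussian noise and the earlier messages.

\begin{lemma}\label{linear}
If no transmitter observes coordinates of both $X$ and $\theta$, then linear protocols do not attain the equilibrium release.
\end{lemma}
\begin{proof}
After earlier messages are subtracted, $\Pi$ is equivalent to a linear observation of $X^n$ and a linear observation of $\theta^n$, with independent Gaussian noises. Given $\theta^n$, let $X^n$ have mean $\Phi\theta^n$ and covariance $K$. Given $(\theta^n,\Pi)$, it has a covariance $\Delta\preceq K$, and its mean is $\Delta K^{-1}\Phi\theta^n$ plus a function of $\Pi$. Since $X=Y-A\theta$, we have $\tr\Delta\le cn\delta$. Hence $nD_C\le\tr\Delta+c\tr\Delta^2\le cn\delta$. But the equilibrium has $D_C>0$, because $A\ne0$.
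\end{proof}

\subsection{Setting-2: Many Transmitters}
Next, let $\theta_1,\dots,\theta_m$ be independent $\mathcal N(0,1)$ secrets, and let
\begin{equation}\label{star}
X=\sum_{i=1}^m b_i\theta_i+W,\qquad b_i\ne0,
\end{equation}
where $W\sim\mathcal N(0,\sigma^2)$ is independent of $\theta$ and $\sigma>0$. For $\lambda<\infty$, \eqref{structure} shows that $A^T$ is a negative multiple of $\Cov(\theta,Y)=b+A^T$. The equilibrium release is therefore
\begin{equation}\label{tau}
Y=X-\tau\sum_i b_i\theta_i,\qquad 0<\tau\le1,
\end{equation}
with $\tau=1$ at maximum privacy.

\begin{problem}
Transmitter $0$ observes $X^n$ and transmitter $i$ observes $\theta_i^n$. When do simultaneous protocols attain \eqref{tau}?
\end{problem}

\subsection{Setting-3: Transmitters That Listen}
Finally, we return to general $\Sigma$ and allow two rounds. Messages of the second round may depend on those of the first. The receiver hears both rounds.

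\begin{problem}
The holders of $\theta$ speak in one round and the holders of $X$ in the other. When is the equilibrium release attained?
\end{problem}

\section{Main Results}
\subsection{Two Transmitters}
We begin with four lemmas that serve all three settings. The first says that whatever $Y$ reveals about the data of a group, beyond the part of $Y$ that the group can compute, must be supplied by the other transmitters.

We use Caffarelli's theorem \cite{caff} in the form of \cite[Theorem 1]{cp}. If $f$ is a smooth positive probability density with $-\nabla^2\log f\preceq a^2I$, then the optimal transport map from $f$ to the standard Gaussian density $\gamma$ is $a$-Lipschitz. This map is the gradient of a convex function.

\begin{lemma}\label{key}
Let $Y$ be any release, $U$ a subvector of $S$, and $V$ a basis of $\lin U\cap\lin Y$. Let $M$ be generated from $U^n$ and independent randomness, and let $\Pi$ include $M$. Then
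\[
I(U^n;\Pi|M)\ge nI(U;Y|V)-cn\sqrt\delta .
\]
\end{lemma}
\begin{proof}
Let $Z$ be an orthonormal basis of the orthogonal complement of $\lin V$ in $\lin Y$. Then $I(U;Y|V)=I(U;Z)$. Write $Z=\E[Z|U]+N$, with $N$ independent of $U$. The covariance $K$ of $N$ is positive definite, since $\lin Z\cap\lin U=0$. Put
\[
\xi=Z-K^{-1}N .
\]
This is a linear function of $S$ that is uncorrelated with $Z$ and $V$, and hence independent of $Y$. With $\hat Z=\E[Z^n|\Pi]$, the definition of $\delta$ gives
\begin{equation}\label{small}
\E|\E[\xi^n|\Pi]|^2\le cn\delta,\qquad \E|Z^n-\hat Z|^2\le cn\delta .
\end{equation}

We first show that
\begin{equation}\label{indep}
I(M;Z^n)\le cn\sqrt\delta .
\end{equation}
Mutual information is the supremum over finite quantizations, so we may take $M$ finite. Let $f_\mu$ be the density of $Z^n$ given $M=\mu$. It is a mixture of Gaussian densities with covariance $K$ in each letter. Differentiating the mixture gives
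\[
\nabla\log(f_\mu/\gamma)(z)=\E[\xi^n\mid M=\mu,\,Z^n=z],\qquad -\nabla^2\log f_\mu\preceq\|K^{-1}\|\,I .
\]
Let $\psi_\mu$ be the optimal transport map from $f_\mu$ to $\gamma$, and let $u_\mu(z)=z-\psi_\mu(z)$. By Caffarelli's theorem, $u_\mu$ is $c$-Lipschitz for every $n$ and $\mu$. Since $Z^n$ and $\psi_M(Z^n)$ are both standard Gaussian, $\E|u_M(Z^n)|^2\le cn$.

We now follow the transport proof of the logarithmic Sobolev inequality \cite{ce}. Almost everywhere $f_\mu=\gamma(\psi_\mu)\det\nabla\psi_\mu$, so
\[
\log\frac{f_\mu}{\gamma}=\frac{|z|^2-|\psi_\mu|^2}{2}+\log\det\nabla\psi_\mu\le z\cdot u_\mu-\operatorname{div}u_\mu .
\]
Integrate against $f_\mu$. Integration by parts is valid because $u_\mu$ is Lipschitz and $f_\mu$ has finite second moment and Fisher information. Averaging over $\mu$,
\begin{align*}
I(M;Z^n)&\le\E[\xi^n\cdot u_M(Z^n)]\\
&=\E\big[\E[\xi^n|\Pi]\cdot u_M(\hat Z)\big]+\E\big[\xi^n\cdot\big(u_M(Z^n)-u_M(\hat Z)\big)\big],
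\end{align*}
since $u_M(\hat Z)$ is a function of $\Pi$. By \eqref{small}, the Lipschitz bound and the Cauchy--Schwarz inequality, each term is at most $cn\sqrt\delta$. This proves \eqref{indep}.

It remains to pass from $Z^n$ to $\Pi$. We do so by smoothing, in the spirit of \cite{pw}. Let $Z_\eta$ be $Z$ plus independent $\mathcal N(0,\eta I)$ noise. Since $K\succ0$, we have $I(U;Z_\eta)\ge I(U;Z)-c\eta$. Thus
\[
I(U^n;Z_\eta^n|M)=nI(U;Z_\eta)-I(M;Z^n_\eta)\ge nI(U;Z)-cn\eta-cn\sqrt\delta .
\]
On the other hand,
\[
I(U^n;Z_\eta^n|M)\le I(U^n;\Pi|M)+I(Z^n;Z_\eta^n|\Pi)\le I(U^n;\Pi|M)+\frac{\E|Z^n-\hat Z|^2}{2\eta}.
\]
Use \eqref{small} and let $\eta\downarrow\sqrt\delta$.
\end{proof}

The next lemma adds up these requirements. The total available to meet them is the dual total correlation of Han \cite{han}.

\begin{lemma}\label{budget}
Let the coordinates of $S$ be divided among transmitters, and divide the transmitters into groups with data $U_1,\dots,U_r$. Let $U_{-i}$ be the data outside group $i$, and let $V_i$ be a basis of $\lin U_{-i}\cap\lin Y$. For every release $Y$ and every simultaneous protocol,
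\[
\sum_{i=1}^r I(U_{-i};Y|V_i)\le h(S)-\sum_{i=1}^r h(U_i|U_{-i})+c\sqrt\delta .
\]
\end{lemma}
\begin{proof}
Let $M_i$ collect the messages of group $i$. By martingale convergence, quantizing the messages finely changes $\delta$ arbitrarily little, so we take them finite. They are independent given $S^n$, and $M_i$ depends on $U_i^n$ only. Therefore
\begin{align*}
\sum_i I(U_{-i}^n;\Pi|M_{-i})&=\sum_i\big[H(M_i|M_{-i})-H(M_i|U_{-i}^n)\big]\\
&\le H(\Pi)-\sum_i H(M_i|U_{-i}^n)\\
&=I(S^n;\Pi)-\sum_i I(U_i^n;\Pi|U_{-i}^n)\\
&\le n\Big[h(S)-\sum_i h(U_i|U_{-i})\Big].
\end{align*}
The last step uses $h(S^n|\Pi)\ge\sum_i h(U_i^n|U_{-i}^n,\Pi)$, which follows from the chain rule. Apply Lemma \ref{key} to each term on the left.
\end{proof}

We turn to the codes. Let $Q=(Q_1,\dots,Q_m)$ and $T$ be functions of $S$, where $Q_i\in\mathbb Z^{d_i}$ grows at most linearly in $|S|$. Let $\ell$ be a prime in $(n,2n]$. A \emph{hash of rate} $R_i>0$ is $G_iQ_i^n\bmod\ell$, where $G_i$ is a uniformly random matrix over $\mathbb F_\ell$ with $k_i=\lfloor nR_i/\log\ell\rfloor$ rows. Let $F$ be the list of the $m$ hashes.

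For fixed matrices, compare the law of $(F,T^n,S(t))$ with the law in which $F$ is replaced by an independent uniform variable. We say that $F$ is \emph{masked} if the total variation distance, averaged over $t\le n$ and over the matrices, tends to zero as $n\to\infty$. Parts (a) and (b) below are versions of the Slepian--Wolf theorem \cite{sw} and the leftover hash lemma \cite{hill}. Part (c) treats a common matrix.

\begin{lemma}\label{hash}
\begin{itemize}
\item[(a)] If the $G_i$ are independent and $R(\cA)>H(Q_\cA|Q_{\cA^c},T)$ for all nonempty $\cA$, then $Q^n$ can be decoded from $(F,T^n)$ with vanishing average error probability.
\item[(b)] If the $G_i$ are independent and $R(\cA)<H(Q_\cA|T)$ for all nonempty $\cA$, then $F$ is masked.
\item[(c)] Let all $d_i=1$, and let all $G_i$ be one matrix $G$ of rate $R$. Suppose that for some $\eta>0$ we have $H(LQ|T)\ge j(R+\eta)$ for every $1\le j\le m$ and every integer $j\times m$ matrix $L$ of rank $j$. Then $F$ is masked.
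\end{itemize}
\end{lemma}
\begin{proof}
We consider only sequences whose entries are at most $\log n$ in absolute value. This discards probability $o(1)$, and distinct sequences remain distinct modulo $\ell$. The variable $-\log P(Q|T)$ is square integrable, because it exceeds $u$ with probability at most $P(|Q|_\infty>u)+(2u+1)^{\sum d_i}e^{-u}$. It dominates every negative log-probability used below, so Chebyshev's inequality applies to all of them with one constant. In (a) and (b), let $\eta>0$ be smaller than all the margins.

(a) Decode to the unique conditionally typical sequence with the given hashes. At most $\exp\{n(H(Q_\cA|Q_{\cA^c},T)+\eta/2)\}$ typical sequences differ from the true one in exactly the blocks $\cA$. Each has the same hashes with probability $\ell^{-k(\cA)}$. The union bound finishes the proof.

(c) Let $G$ have $k$ rows. Condition on $T^n$ and $S(t)$. Letter $t$ then contributes a fixed shift to $F$. View the other letters as an $(n-1)\times m$ matrix. The difference of two such matrices has minors of size $O((\log n)^m)$, so it has the same rank $m-j$ over $\mathbb F_\ell$ and over $\mathbb Q$. The two matrices have equal hashes with probability $\ell^{-k(m-j)}$. If $j\ge1$, Cramer's rule shows that they have the same values of $LQ$ for some integer $L$ of rank $j$ with entries $O((\log n)^m)$. There are only $(\log n)^{O(1)}$ such $L$.

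Call a matrix typical if, for each of these $L$, its sequence of values of $LQ$ has conditional probability at most $\exp\{-(n-1)j(R+\eta/2)\}$. By Chebyshev's inequality, atypical matrices have average probability $(\log n)^{O(1)}/n$. Restrict the conditional law to typical matrices. Let $a$ be the remaining mass and $\nu$ the resulting law of $F$. Then
\[
\ell^{km}\,\E_G\sum_f\nu(f)^2-a^2\le\sum_L\ell^{kj}e^{-(n-1)j(R+\eta/2)}\to0 .
\]
By the Cauchy--Schwarz inequality, the left side bounds the square of $\E_G\sum_f|\nu(f)-a\ell^{-km}|$. So $F$ is masked.

(b) Two sequences that agree in exactly the blocks $\cA$ have equal hashes with probability $\ell^{-k(\cA^c)}$. The computation in (c) applies with $Q_\cA$ in place of $LQ$.
\end{proof}

Since these are averages, we can fix public matrices for which finitely many such conclusions hold together. The last lemma says that a masked hash does not move the receiver's estimates.

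\begin{lemma}\label{close}
Let $Y$ be a release, and let $U$ be a linear function of $S$ with $(Y,U)$ nondegenerate. For each small $\eps$, let $T$ be a function of $(Y,U\bmod\eps)$ that determines $Y$ to within $O(\eps)$. Suppose that for each such $\eps$ there are protocols in which $F$ is masked and, with probability tending to one as $n\to\infty$, $\Pi$ determines $T^n$ and equals a function of $(F,T^n)$. Then these protocols attain $Y$.
\end{lemma}
\begin{proof}
Let $\xi=S-\E[S|Y]$. Then
\[
n\delta\le c\,\E|Y^n-\E[Y^n|\Pi]|^2+2\,\E|\E[\xi^n|\Pi]|^2 .
\]
Estimate each $Y(t)$ from the decoded $T(t)$ and clip the estimate at a large level. Letting $n$ and then the level tend to infinity shows that the first term is $O(\eps^2)$ per letter.

For the second term, put $\zeta=\xi-\E[\xi|T]$ and $g_t=\E[\zeta(t)|\Pi]$. Then $\E|g_t|=\E[\zeta(t)\cdot\phi_t(\Pi)]$ for some $\phi_t$ with $|\phi_t|\le1$. Replace $\Pi$ by the function of $(F,T^n)$, and then replace $F$ by an independent uniform variable. Since $\zeta$ is square integrable, this changes the expectation by $o(1)$ on average over $t$. The new expectation is zero, because $\E[\zeta(t)|T^n]=0$. The fourth moments of $g_t$ are bounded, so $\frac1n\sum_t\E|g_t|^2\to0$.

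It remains to show that $\E[\xi|T]\to0$ in mean square as $\eps\to0$. The vector $\tilde U=U-\E[U|Y]$ is nondegenerate and independent of $Y$. Also $\E[\xi|Y,U\bmod\eps]$ is a fixed linear function of $\E[\tilde U|\tilde U\bmod\eps]$. Averaging the density of $\tilde U$ over each cell of side $\eps$ changes it by $o(1)$ in $L^1$. Under the averaged density the cell is independent of the position within it, so this conditional mean is $O(\eps)$. The argument used for $g_t$ now gives the claim.
\end{proof}

We can now solve Problem 1. Let $V$ be the component of $X$ orthogonal to the range of $A$. This is the part of $X$ that the equilibrium releases unchanged. It is absent if $A$ has rank $p$.

\begin{theorem}\label{two}
Let one transmitter observe $X$ and another observe $\theta$. For every $\Sigma$ and every $\lambda\in(0,\infty]$, simultaneous protocols attain the equilibrium release $Y$ if and only if
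\begin{equation}\label{main}
I(X;Y|V)+I(\theta;Y)\le I(X;\theta).
\end{equation}
For scalars, this says that the equilibrium pair satisfies $D_CD_P\ge\det\Sigma$.
\end{theorem}
\begin{remark}
For scalars, the attainable points form the high-privacy end of the curve of \cite{alb}. There are such points exactly when the squared correlation coefficient is at least $1/2$. With unit variances and correlation $0.9$, they begin at $(D_C,D_P)\approx(0.27,0.71)$. Adding noise to $X$ gives $D_P\approx0.41$ at that distortion.
\end{remark}
\begin{proof}
We have $\lin X\cap\lin Y=\lin V$ and $\lin\theta\cap\lin Y=0$. Necessity is therefore Lemma \ref{budget} with two groups.

For sufficiency, let $d$ be the rank of $A$. Let $S_0$ and $S_1$ be the coordinates of $X$ and of $A\theta$ along an orthonormal basis of the range of $A$. Then $Y=(V,Y')$ with $Y'=S_0+S_1$. Since $h(Y|\theta)=h(X|\theta)$,
\[
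I(X;\theta)-I(\theta;Y)=h(S_0|V)-h(Y'|V).
\]
Also $I(X;Y|V)=h(S_0|V)-h(S_1|Y)$. The slack in \eqref{main} is thus
\[
\Gamma=h(S_1|Y)-h(Y'|V).
\]

Suppose that $\Gamma>0$. Put $Q_i=\lfloor S_i/\eps\rfloor$ and $T=(V,Q_0+Q_1)$. Note that $Q_0+Q_1=\lfloor(Y'-(S_1\bmod\eps))/\eps\rfloor$. By \eqref{e1} and \eqref{e2},
\begin{align*}
H(Q_0+Q_1|V)&\le h(Y'|V)+d\beta+o(1),\\
H(Q_1|T)=H(Q_0,Q_1|V)-H(Q_0+Q_1|V)&\ge h(S_1|Y)+d\beta-o(1).
\end{align*}
For small $\eps$, choose $R$ strictly between these two entropies, and take one matrix $G$ of rate $R$. The first transmitter sends $V^n$ and $GQ_0^n$. The second sends $F=GQ_1^n$. The receiver adds the hashes and decodes $T^n$, by Lemma \ref{hash}(a). The messages are a function of $(F,T^n)$, and $F$ is masked by Lemma \ref{hash}(b). Lemma \ref{close} with $U=S_1$ shows that $Y$ is attained. This part of the argument holds for any nonzero $A$.

Suppose that $\Gamma=0$, and consider $Y_s=X+sA\theta$. Its slack is $d\log s-2h(Y_s)$ plus a constant. By \eqref{structure},
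\begin{equation}\label{deriv}
\frac{\mathrm d}{\mathrm ds}h(Y_s)\Big|_{s=1}=\tr\big(\Cov(A\theta,Y)\Sigma_Y^{-1}\big)=-\lambda\tr\big(B^TB(I-\lambda B^TB)^{-1}\big)\le0 .
\end{equation}
For $\lambda=\infty$ the derivative is zero. So $Y_s$ has positive slack, and is attained, for $s$ slightly above $1$. Since $\E[S|Y_s]\to\E[S|Y]$ in mean square as $s\to1$, $Y$ is attained too.
\end{proof}

In \cite{alb}, the inspector sees the receiver's estimate and privacy is first defined by conditional entropy. An exact conditional mean may encode all the messages in its remote digits. We therefore let the inspector see $\hat X_\eta^n$, which is $\hat X^n$ plus independent Gaussian noise of arbitrarily small variance $\eta$.

\begin{corollary}\label{entropy}
Let $X$ and $\theta$ be scalars, and let $D_C^*$ be the distortion of the equilibrium release. A sequence of protocols has $\delta\to0$ if and only if $\limsup D_C\le D_C^*$ and, for every fixed $\eta>0$,
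\[
\limsup\tfrac1nI(\theta^n;\hat X^n_\eta)\le I(\theta;Y).
\]
\end{corollary}
\begin{proof}
One direction follows from
\[
I(\theta^n;\hat X^n_\eta)\le nI(\theta;Y)+I(\hat X^n;\hat X^n_\eta|Y^n)\le nI(\theta;Y)+n\delta/(2\eta).
\]
For the other, normalize to unit variances and positive correlation. Measure angles with the inner product $\langle a,b\rangle=\E[a\cdot b]/n$. Since $\|\hat X\|=\cos\angle(\hat X,X)=\sqrt{1-D_C}$, we have $\limsup\angle(\hat X,X)\le\angle(Y,X)$. The Gaussian bound on conditional entropy gives
\[
\tfrac1nI(\theta^n;\hat X^n_\eta)\ge-\tfrac12\log\Big(1-\frac{\langle\theta,\hat X\rangle^2}{\|\hat X\|^2+\eta}\Big).
\]
Letting $\eta\to0$ gives $\liminf\angle(\hat X,\theta)\ge\angle(Y,\theta)$. Here $\angle(Y,\theta)=\angle(Y,X)+\angle(X,\theta)\le\pi/2$, by \eqref{tau}. The triangle inequality forces both angles of $\hat X$ to converge to those of $Y$. As $Y$ lies in the plane of $X$ and $\theta$, we get $\|\hat X-\E[X|Y]\|\to0$. So $Y$ is estimated from $\Pi$ with vanishing error. Since $\theta$ is a linear combination of $X$ and $Y$, it follows that $\delta\to0$.
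\end{proof}

\begin{remark}
The messages themselves are not private in the entropy sense. In Setting-1, $(\Pi,X^n)$ determines $A\theta^n$ with error $c\delta$ per letter, so $I(\theta^n;\Pi)\ge I(\theta^n;\Pi|X^n)\ge\frac n2\log(c/\delta)$ for small $\delta$. Protocols that attain the equilibrium must disclose an unbounded number of bits per letter about $\theta$. These bits do not improve its mean squared estimate.
\end{remark}

\subsection{Many Transmitters}
In Setting-2, rescale the coordinates of $S$ as $S_0=X$ and $S_i=-\tau b_i\theta_i$, so that $Y=S_0+\dots+S_m$. A common hash now exposes the hash of every integer combination of the quantized data, while Lemma \ref{budget} speaks only of subsets. The proof shows that subsets are the worst case.

\begin{theorem}\label{many}
In the model \eqref{star}, simultaneous protocols attain the equilibrium release if and only if
\begin{equation}\label{subsets}
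\det\Cov(S_\cA|Y)\ge(\Var Y)^{|\cA|}\qquad\text{for all nonempty }\cA\subsetneq\{0,\dots,m\}.
\end{equation}
At maximum privacy, this is equivalent to $\min_i b_i^2\ge\sigma^2$.
\end{theorem}
\begin{remark}
With equal weights, the equilibrium at maximum privacy is attained exactly when the secrets explain at least a fraction $m/(m+1)$ of the variance of $X$.
\end{remark}
\begin{proof}
Condition \eqref{subsets} says that $h(S_\cA|Y)\ge|\cA|h(Y)$. For necessity, apply Lemma \ref{budget} with the members of $\cA$ as separate groups and $\cA^c$ as one more group. All the $V_i$ are empty, and $I(S_{-i};Y)=h(Y)-h(S_i|S_{-i})$. After cancellation, the lemma gives $|\cA|h(Y)+I(S_\cA;Y)\le h(S_\cA)$, as required.

For sufficiency, we first remove the boundary cases. We have $Y=W+(1-\tau)b\cdot\theta$. Given $Y$, the vector $S_\cA$ is, up to a shift, $\tau$ times a fixed linear function of $\theta$. For $\tau\le1$, the derivative in $\tau$ of $h(Y)$ is nonpositive, and that of $\Cov(\theta|Y)$ is positive semidefinite. So the derivative of $h(S_\cA|Y)-|\cA|h(Y)$ is at least $|\cA|/\tau$. Increasing $\tau$ slightly, as in Theorem \ref{two}, we may assume that $\tau\ne1$ and that \eqref{subsets} is strict.

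Put $v_i=\tau^2b_i^2$ for $i\ge1$, $v_0=\sigma^2\tau^2/(1-\tau)^2$ and $\bar v=\sum_{i=0}^m v_i$. Given $Y$, the precision matrix of $(S_1,\dots,S_m)$ is $\diag(1/v_i)+\mathbf 1\mathbf 1^T/v_0$. Hence $\Cov(S|Y)$ is the covariance of independent $\mathcal N(0,v_i)$ variables conditioned on their sum. Let $\Lambda$ be a $(j+1)\times(m+1)$ matrix of full row rank, with first row $\mathbf 1^T$ and remaining rows $\Lambda'$. The Schur complement formula gives
\begin{equation}\label{schur}
\det\Cov(\Lambda'S|Y)=\det\big(\Lambda\diag(v)\Lambda^T\big)/\bar v .
\end{equation}
In particular, $\det\Cov(S_\cA|Y)=v(\cA^c)\prod_{i\in\cA}v_i/\bar v$.

We claim that if every nonzero maximal minor of $\Lambda$ has absolute value at least $1$, then
\begin{equation}\label{minor}
h(\Lambda S)\ge h_j:=h(Y)+\min_{|\cA|=j}h(S_\cA|Y).
\end{equation}
Choose a basis $e_1,\dots,e_{j+1}$ among the columns of $\Lambda$. Let $C_l$ index the columns that lie in the span of $e_1,\dots,e_l$ but not in that of $e_1,\dots,e_{l-1}$. No column is zero, so the $C_l$ partition $\{0,\dots,m\}$. Any choice of one column from each class is a basis. By the Cauchy--Binet formula,
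\[
\det\big(\Lambda\diag(v)\Lambda^T\big)\ge\prod_{l=1}^{j+1}v(C_l).
\]
Moving an element from another class into the heaviest class does not increase this product. Repeat until the other $j$ classes are singletons, and let $\cA$ be their union. The product is then $v(\cA^c)\prod_{i\in\cA}v_i$, and \eqref{minor} follows from \eqref{schur}.

Now put $\bar Q=\lfloor S/\eps\rfloor=(Q_0,Q)$ and $T=\sum_{i=0}^mQ_i$. Let $L$ be an integer $j\times m$ matrix of rank $j$. Form $\Lambda$ with $\Lambda'=(0,L)$, and rescale one row of $\Lambda'$ so that the smallest nonzero maximal minor has absolute value $1$. Let $\cB$ index the columns of that minor. The map $s\mapsto(\Lambda s,s_{\cB^c})$ has determinant $\pm1$. Therefore
\[
H(LQ,T)=H(\bar Q)-H(\bar Q_{\cB^c}|\Lambda\bar Q),\qquad h(S_{\cB^c}|\Lambda S)=h(S)-h(\Lambda S)\le h(S)-h_j .
\]
We have $\Cov(\eps\bar Q)\preceq(1+o(1))\Cov(S)$. So \eqref{e2}, with the regression matrix of $S_{\cB^c}$ on $\Lambda S$, gives
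\begin{align*}
H(\bar Q_{\cB^c}|\Lambda\bar Q)-(m-j)\beta&\le\tfrac12\log\det\Big(2\pi e\big((1+o(1))\Cov(S_{\cB^c}|\Lambda S)+\eps^2I/12\big)\Big)\\
&\le h(S)-h_j+o(1).
\end{align*}
The error is uniform in $L$, because these conditional covariances are bounded and the determinant is uniformly continuous on bounded sets. Also $H(\bar Q)\ge h(S)+(m+1)\beta$ and $H(T)\le h(Y)+\beta+o(1)$. Combining these bounds,
\[
H(LQ|T)\ge\min_{|\cA|=j}h(S_\cA|Y)+j\beta-o(1)\qquad\text{uniformly in }L .
\]

Since \eqref{subsets} is strict, for small $\eps$ there is a rate $R>H(T)$ that satisfies the hypothesis of Lemma \ref{hash}(c). Transmitter $i$ sends $GQ_i^n$, with a common $G$ of that rate. The receiver decodes $T^n$ from the sum of the hashes. The messages are a function of $T^n$ and of the masked list $F=(GQ_i^n)_{i\ge1}$. Finally, $T=\lfloor(Y-\sum_{i\ge1}(S_i\bmod\eps))/\eps\rfloor$, so Lemma \ref{close} applies with $U=(S_1,\dots,S_m)$.

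At $\tau=1$ we have $Y=W$. The determinant in \eqref{subsets} is $\prod_{i\in\cA}b_i^2$ if $0\notin\cA$, and it is $\prod_{i\in\cA\setminus\{0\}}b_i^2\cdot\sum_{i\notin\cA}b_i^2$ otherwise. This gives the last assertion.
\end{proof}

\subsection{Transmitters That Listen}
The equilibrium release says less about $\theta$ than $X$ does. The holder of $X$ can therefore decode a public description of $\theta$ that remains useless to the receiver, even after the release. The next theorem shows that this advantage is always large enough.

\begin{theorem}\label{listen}
Let $\Sigma$ be arbitrary, and let the coordinates of $\theta$ be divided in any way among transmitters who speak in the first round. The holders of $X$ speak in the second round.
\begin{itemize}
\item[(a)] If one transmitter holds all of $X$, the equilibrium release is attained for every $\lambda\in(0,\infty]$.
\item[(b)] If $X$ is also divided in any way, it is attained for $\lambda=\infty$.
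\end{itemize}
Suppose instead that a single holder of $X$ speaks first, that a single holder of $\theta$ speaks second, and that $A$ has rank $p$.
\begin{itemize}
\item[(c)] The equilibrium release is then attained if and only if $I(X;Y)\le I(X;\theta)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let transmitter $i$ hold the block $\theta_i$, of dimension $d_i$. Transmitters whose columns of $A$ vanish send nothing in the first round, and below $\theta$ denotes the remaining blocks. Put $Q_i=\lfloor\theta_i/\eps\rfloor$ and
\[
T=X+\eps AQ=Y-A(\theta\bmod\eps).
\]
In the first round, transmitter $i$ sends a hash of $Q_i^n$ of rate $r_i+d_i\beta$. The matrices are independent. In the second round, each holder of $X$ decodes the blocks that it needs and sends its coordinates of $T^n$.

By \eqref{e1} and the Gaussian bound on $h(T)$,
\[
H(Q|T)=H(Q)+h(X|Q)-h(T)\ge h(\theta)+h(X|\theta)-h(Y)+\beta\sum_i d_i-o(1).
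\]
The three differential entropies on the right combine to $h(\theta|Y)$. Subtracting the bound \eqref{e2} on $H(Q_{\cA^c}|Q_\cA,T)$ gives
\[
H(Q_\cA|T)\ge h(\theta_\cA|Y)+d(\cA)\beta-o(1).
\]
So for small $\eps$ the hashes are masked if $r(\cA)<h(\theta_\cA|Y)$ for all nonempty $\cA$. By Lemma \ref{close} with $U=\theta$, it suffices to find such $r_i$ for which decoding succeeds.

(a) By Lemma \ref{hash}(a) and \eqref{e2}, we need
\begin{equation}\label{sand}
h(\theta_\cA|\theta_{\cA^c},X)<r(\cA)<h(\theta_\cA|Y)\qquad\text{for all nonempty }\cA .
\end{equation}
We first compare the outer terms. Let $\lambda<\infty$. The discarded rows of $B$ are zero, so the second identity in \eqref{structure} holds for the remaining blocks. With $C=(I-\lambda BB^T)^{-1}$, it shows that $\tilde\theta_\cA$ equals $C_{\cA\cA}\theta_\cA$ plus a function of $(\theta_{\cA^c},X)$. Hence
\[
h(\theta_\cA|Y)=h(\tilde\theta_\cA)\ge h(\tilde\theta_\cA|\theta_{\cA^c},X)=h(\theta_\cA|\theta_{\cA^c},X)+\log\det C_{\cA\cA}.
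\]
The last term is positive, since $C\succeq I+\lambda BB^T$ and $B_\cA\ne0$. If $\lambda=\infty$, then $X=Y-A\theta$ with $Y$ independent of $\theta$ and $A_\cA\ne0$. Thus
\[
h(\theta_\cA|Y)=h(\theta_\cA)\ge h(\theta_\cA|\theta_{\cA^c})>h(\theta_\cA|\theta_{\cA^c},X).
\]

Frank's separation theorem \cite{frank} states that if $f$ is supermodular, $g$ is submodular, $f\le g$ and $f(\emptyset)=g(\emptyset)=0$, then some additive set function lies between them. The left side of \eqref{sand} is supermodular in $\cA$, and the right side is submodular. Add $\eta|\cA|$ to the first and subtract it from the second, with $\eta>0$ small. The theorem then gives \eqref{sand}.

(b) Let $r_i^0$ be the entropy of $\theta_i$ given the preceding blocks, averaged over all orderings of the blocks. The chain rule gives
\[
h(\theta_\cA|\theta_{\cA^c})\le r^0(\cA)\le h(\theta_\cA)=h(\theta_\cA|Y).
\]
An ordering that begins with $\cA$ shows that the first inequality is strict unless $\theta_\cA$ and $\theta_{\cA^c}$ are independent.

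Split the blocks into the finest mutually independent classes. The holder of a part $X_j$ of $X$ decodes the union $\mathcal D$ of the classes on which its rows of $A$ do not vanish. Let $\cA\subseteq\mathcal D$ be nonempty. Then
\[
h(\theta_\cA|\theta_{\mathcal D\setminus\cA},X_j)\le h(\theta_\cA|\theta_{\mathcal D\setminus\cA})=h(\theta_\cA|\theta_{\cA^c})\le r^0(\cA).
\]
If $\cA$ is a union of classes, the first inequality is strict, because $\E[X_j|\theta]$ depends on $\theta_\cA$. Otherwise the last inequality is strict. So $r_i=r_i^0-\eta$, with $\eta>0$ small, gives both decoding and masking.

(c) Let $M$ be the first message. Since $A$ has rank $p$, Lemma \ref{key} with $U=X$ gives
\[
nI(X;Y)-cn\sqrt\delta\le I(X^n;\Pi|M)\le I(X^n;\theta^n|M)\le nI(X;\theta).
\]
This proves necessity. Conversely, suppose that $h(X|\theta)<h(X|Y)$. Put $Q=\lfloor X/\eps\rfloor$ and $T=\eps Q+A\theta$. As above, $H(Q|T)\ge h(X|Y)+p\beta-o(1)$, while $H(Q|\theta)\le h(X|\theta)+p\beta+o(1)$. A hash of $Q^n$ of intermediate rate is masked, and the second transmitter can decode it and send $T^n$. Lemma \ref{close} applies with $U=X$. In the case of equality, $h(X|Y_s)$ equals $p\log s-h(Y_s)$ plus a constant. It has a positive derivative at $s=1$ by \eqref{deriv}, and we conclude as in Theorem \ref{two}.
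\end{proof}

\section{Conclusion}
We have studied when the noise-free equilibrium of the Gaussian privacy game survives the separation of the source from the secret. Linear strategies cannot reproduce it, but block codes can, with no resource other than the correlation of the data. For simultaneous transmitters there is an information budget, which we have shown to be exact for two vector transmitters and for a scalar source with independent standard Gaussian secrets. If a single holder of the source listens before speaking, no condition is needed. We have not determined the trade-off curve where the budget is exceeded. Other open cases are correlated secrets held by several simultaneous transmitters, a divided source at finite $\lambda$, and links of limited rate.

\begin{thebibliography}{99}
\small
\bibitem{alb} E. Akyol, C. Langbort and T. Ba\c{s}ar, ``Privacy constrained information processing,'' \emph{Proc. IEEE CDC}, 2015; arXiv:1510.03495.
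\bibitem{cs} V. Crawford and J. Sobel, ``Strategic information transmission,'' \emph{Econometrica}, vol. 50, 1982.
\bibitem{kg} E. Kamenica and M. Gentzkow, ``Bayesian persuasion,'' \emph{Amer. Econ. Rev.}, vol. 101, 2011.
\bibitem{tamura} W. Tamura, ``Bayesian persuasion with quadratic preferences,'' working paper, 2018.
\bibitem{farokhi} F. Farokhi, H. Sandberg, I. Shames and M. Cantoni, ``Quadratic Gaussian privacy games,'' arXiv:1509.05497, 2015.
\bibitem{kgy} E. Kaz{\i}kl{\i}, S. Gezici and S. Y\"uksel, ``Quadratic privacy-signaling games and the MMSE information bottleneck problem for Gaussian sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022; arXiv:2005.05743.
\bibitem{bic} N. Mirzavand Boroujeni, K. Iyer and W. L. Cooper, ``Decentralized signaling mechanisms,'' arXiv:2504.14163, 2025.
\bibitem{jwx} S. Jia, K. Wang and R. Xu, ``Persuasion by parts,'' arXiv:2611.02845, 2026.
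\bibitem{km} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{kp} D. Krithivasan and S. S. Pradhan, ``Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{wagner} A. B. Wagner, ``On distributed compression of linear functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{tng} H. Tyagi, P. Narayan and P. Gupta, ``When is a function securely computable?'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011; arXiv:1007.2945.
\bibitem{scp} E. C. Song, P. Cuff and H. V. Poor, ``A rate-distortion based secrecy system with side information at the decoders,'' \emph{Proc. Allerton Conf.}, 2014.
\bibitem{tulai} W. Tu and L. Lai, ``On function computation with privacy and secrecy constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
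\bibitem{yc} V. Yachongka and R. A. Chou, ``Privacy-constrained function computation in distributed databases,'' arXiv:2610.41034, 2026.
\bibitem{caff} L. A. Caffarelli, ``Monotonicity properties of optimal transportation and the FKG and related inequalities,'' \emph{Comm. Math. Phys.}, vol. 214, 2000.
\bibitem{cp} S. Chewi and A.-A. Pooladian, ``An entropic generalization of Caffarelli's contraction theorem via covariance inequalities,'' arXiv:2203.04954, 2022.
\bibitem{ce} D. Cordero-Erausquin, ``Some applications of mass transport to Gaussian-type inequalities,'' \emph{Arch. Ration. Mech. Anal.}, vol. 161, 2002.
\bibitem{pw} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inform. Control}, vol. 36, 1978.
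\bibitem{sw} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
\bibitem{hill} J. H{\aa}stad, R. Impagliazzo, L. A. Levin and M. Luby, ``A pseudorandom generator from any one-way function,'' \emph{SIAM J. Comput.}, vol. 28, 1999.
\bibitem{frank} A. Frank, ``An algorithm for submodular functions on graphs,'' \emph{Ann. Discrete Math.}, vol. 16, 1982.
\end{thebibliography}
\end{document}
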